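# Lower bounds for the Williamson-spline estimator of bivariate extreme-value copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fernández Serrano proposed to estimate a bivariate extreme-value copula by penalized likelihood, passing a log-spline through Williamson's transform and an affine map to obtain a valid Pickands function. We study the global maximizer of this criterion, with known margins. We allow any knots and penalty, possibly data-driven, under mild growth conditions. The estimator is then strongly consistent whenever the fitted angular variable has a bounded density. However, under the same conditions, it is inconsistent at every Pickands function that has a kink with continuous second derivative, bounded away from zero and infinity, on both sides. The cause is a Jacobian factor of the affine map. For non-random tuning, it follows that the maximal risk over infinitely differentiable Pickands functions does not tend to zero. Finally, with a constant penalty factor and arbitrary knots, the error is polynomially larger than $n^{-1/2}$ at every Gumbel or Galambos copula other than independence.

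*Keywords:* extreme-value copula, inconsistency, log-spline, penalized likelihood, Williamson's transform

*2020 MSC:* Primary 62H05, 62G20; Secondary 62G32

## 1. Introduction

A bivariate extreme-value copula (EVC) has the form $C(u,v)=(uv)^{A(\log u/\log uv)}$. Its Pickands function (PF) $A$ is convex and satisfies $\max\{t,1-t\}\le A(t)\le 1$. If $(U,V)\sim C$, the variable $Z=\log U/\log(UV)$ has distribution function [3]

$$H(t)=t+t(1-t)\frac{A'(t)}{A(t)},\tag{1}$$

where $A'$ is the right derivative. Thus $H$ determines $A$, and a kink of $A$ is an atom of $Z$. Kinks arise from shocks common to both components, as in the Marshall–Olkin model [9].

Fernández Serrano [4] introduced *semiparametric bivariate extreme-value copulas* (SBEVCs), which turn any cubic spline into a valid PF. The spline is fitted by maximizing the likelihood of $Z$ with a curvature penalty. That paper proves continuity properties of the construction. It also reports a low root mean integrated squared error (RMISE) in simulations from Gumbel copulas. We ask how far these findings can be turned into guarantees.

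**Related work.** The estimator of Capéraà, Fougères and Genest (CFG) [3] converges at rate $n^{-1/2}$, and Genest and Segers [6] treat its rank-based version. Projection makes such estimators valid PFs [5]. The closest likelihood theory we know is due to Padoan and Rizzelli [11]. They prove posterior consistency for Bernstein and B-spline priors, for spectral measures without interior atoms. We know of no earlier asymptotic analysis of SBEVC.

Penalized log-densities and log-splines were studied by Silverman [12] and Stone [13]. Maximum likelihood is known to fail through unbounded spikes [7], or through overfitting under a shape constraint, as for star-shaped distributions [1]. The failure found here is different, since it persists under strong regularization.

**Goals.** We consider a broad class of *admissible* knots and penalties (Definition 1) and establish the following.

- Every admissible tuning is consistent when $Z$ has a bounded density.
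- No admissible tuning is consistent at a *regular kink* (Definition 2). PFs with such a kink are dense among all PFs.
- No non-random admissible tuning is uniformly consistent over smooth PFs.
- With a constant penalty factor, no knots give the rate $n^{-1/2}$ at a Gumbel or Galambos copula other than independence.

**Outline.** Section 2 recalls the method and Section 3 states the results. Section 4 discusses their scope, and Section 5 concludes. All propositions are proved in Appendix A.

## 2. Method

### 2.1. Construction

For $p\in C^2[0,1]$, let $f=e^p/\int_0^1e^p$, with distribution function $F$. Define

$$W(x)=\int_x^1\Big(1-\frac xr\Big)\,dF(r),\qquad s(x)=1-W'(x)=1+\int_x^1\frac{dF(r)}r .\tag{2}$$

The SBEVC with spline $p$ has the PF $A$ given by [4]

$$t=\tfrac12\big(1+x-W(x)\big),\qquad A(t)=\tfrac12\big(1+x+W(x)\big).\tag{3}$$

Conversely, $x=t+A(t)-1$ and $W(x)=A(t)-t$. Differentiation gives

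$$\frac{dt}{dx}=\frac s2,\qquad 1+A'(t)=\frac2{s(x)},\qquad A''(t)=\frac{4f(x)}{x\,s(x)^3}.\tag{4}$$

By (1), the density of $Z$ is $h=a+b$, where

$$a=\frac{a_1a_2}{A^2},\qquad a_1=A+(1-t)A',\qquad a_2=A-tA',\qquad b=\frac{t(1-t)A''}{A}.\tag{5}$$

We write $A_p$, $h_p$, and so on to show the dependence on $p$. The roughness of $p$ is $J(p)=\int_0^1(p'')^2$.

### 2.2. Estimation

Let $Z_1,\dots,Z_n$ be independent copies of $Z$ under a true PF $A_0$. Let $\mathcal Z_n$ be a space of $C^2$ cubic splines on $[0,1]$, with dimension $d_n$ and largest knot gap $\Delta_n$. Constants do not affect $f$, so we drop the zero-integral constraint of [4]. For a penalty factor $\lambda_n>0$, put $\rho_n=n/\lambda_n$. The criterion of [4], divided by $n$, is

$$\ell_n(p)=\frac1n\sum_{i=1}^n\log h_p(Z_i)-\frac{J(p)}{\rho_n}.$$

An *SBEVC estimator* is $\hat A_n=A_{\hat p_n}$, where $\hat p_n\in\mathcal Z_n$ maximizes $\ell_n$ up to a non-random error tending to zero. The supremum is finite as soon as some $Z_i>1/2$ (Lemma 1).

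**Definition 1.** The tuning $(\mathcal Z_n,\lambda_n)$ is *admissible*, with exponent $\gamma\in(0,1)$, if almost surely:

- (T1) $\rho_n\to\infty$, and $\rho_n\le n^{1/\gamma}$ for large $n$;
- (T2) $\Delta_n\log^4\rho_n\to0$;
- (T3) $\min\{d_n,\rho_n^{1/4}\}\le n^{1-\gamma}$ for large $n$.

The knots and $\lambda_n$ may depend on the data. Condition (T3) asks only that either the knots or the penalty keep the effective dimension below $n^{1-\gamma}$. For example, a constant $\lambda_n$, as used in [4], is admissible with any knots such that $\Delta_n=o(\log^{-4}n)$.

**Remark 1.** The penalty cannot be removed. Suppose $z=\max_iZ_i>1/2$, and take $p(x)=-K(x-y)^2$. As $K\to\infty$, we have $t_p(y)\to(1+y)/2$, so we can choose $y\to2z-1$ with $t_p(y)=z$. Then $h_p(z)\to\infty$ by (4). The other likelihood factors stay bounded below by Lemma 1(a). Hence the unpenalized likelihood is unbounded.

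**Remark 2.** A benchmark based on the same data is the CFG estimator,

$$\log\tilde A(t)=\log(1-t)+\frac1n\sum_i(\operatorname{logit}t-\operatorname{logit}Z_i)_+ .$$

By (1), this is unbiased for $\log A_0(t)$. Since $\operatorname{logit}Z$ is a difference of two Gumbel variables, its variance is at most $2\pi^2/3<7$. Truncating $\tilde A$ at $1$ and projecting it in $L^2$ onto the PFs [5] therefore gives a valid estimator with RMISE at most $\sqrt{7/n}$, for every EVC.

## 3. Results

### 3.1. Consistency

We first show that admissible tunings are ones for which the method works.

**Proposition 1.** *Suppose $Z$ has a bounded density $h_0$ and the tuning is admissible. Then, almost surely, $\|\hat A_n-A_0\|_\infty\to0$ and $\int_0^1|h_{\hat p_n}-h_0|\to0$.*

The hypothesis holds if $A_0\in C^2(0,1)$ and $t(1-t)A_0''$ is bounded, as in the Gumbel and Galambos families.

### 3.2. Inconsistency

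**Definition 2.** A PF $A_0$ has a *regular kink* at $t_0\in(0,1)$ if $A_0'(t_0^-)<A_0'(t_0^+)$ and, on a punctured neighbourhood of $t_0$, the derivative $A_0''$ exists, is continuous and lies between two positive constants.

Nothing is assumed outside that neighbourhood. Our main result follows.

**Proposition 2.** *Let $A_0$ have a regular kink and let $\gamma\in(0,1)$. There is $\varepsilon_0=\varepsilon_0(A_0,\gamma)>0$ such that, for every admissible tuning with exponent $\gamma$,*

$$\liminf_{n\to\infty}\|\hat A_n-A_0\|_2\ge\varepsilon_0\quad\text{almost surely.}$$

**Example 1.** The PF

$$A_0(t)=\tfrac12(t^2-t+1)+\tfrac12\max\{t,1-t\}$$

has a regular kink at $1/2$. So does any proper convex combination of a Gumbel PF with $\theta>1$ and $\max\{t,1-t\}$. More generally, every PF can be approximated by a smooth PF and then mixed with a small amount of the displayed $A_0$. Hence PFs with a regular kink are dense.

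The mechanism is visible in (4). An atom of $Z$ is fitted by a spike of $f$. Suppose we divide $f$ and $s$ by $1+\epsilon$ around the spike. The probability of the spike is multiplied by $1+\epsilon$, but its height $A''$ is multiplied by $(1+\epsilon)^2$, because it also becomes narrower in $t$. The penalty is measured in $x$ and does not see this narrowing. So the likelihood pays for the extra mass once and is rewarded twice, and the truth cannot be a maximum. The work in the proof is to carry out this deformation inside an arbitrary spline space, without knowing the shape of the fitted spike.

**Remark 3.** Atoms do not harm an ordinary penalized log-spline. Let $p$ maximize $n^{-1}\sum\log f_p(X_i)-J(p)/\rho_n$ for i.i.d. data on $[0,1]$ with mean in $(0,1)$, under (T1) and (T2). Differentiating in the direction $x$ shows that the fitted mean equals the sample mean. Hence $J(p)=O(\rho_n\log\rho_n)$, as in Lemma 2. Now differentiate in the direction of the spline approximation $\mathcal Vv$ of a smooth $v$ (Appendix A.1). Its fitted and empirical means differ by $O(\sqrt{J(p)}/\rho_n)\to0$. That estimator therefore converges weakly to the true law, with or without atoms.

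Excluding singular copulas does not restore a uniform guarantee.

**Corollary 1.** *For every non-random admissible tuning, there are $\varepsilon_1>0$ and PFs $A_n\in C^\infty[0,1]$, with $1\le A_n''\le C\rho_n$ for large $n$, such that*

$$\mathbb P_{A_n}\big(\|\hat A_n-A_n\|_2>\varepsilon_1\big)\to1 .$$

*Thus the maximal RMISE over $C^\infty$ PFs does not tend to zero, although the estimator is consistent at each of them.*

### 3.3. Gumbel and Galambos copulas

The penalty also limits accuracy at standard models.

**Proposition 3.** *Suppose $A_0(t)-(1-t)\sim c_0t^k$ as $t\to0$, where $c_0>0$ and $k>1$. Put $\alpha=(2k+1)/(6k)<1/2$. There is $c>0$, depending only on $A_0$, such that:*

*(a) $\|A_p-A_0\|_2\ge c\,(1+J(p))^{-\alpha}$ for every $p\in C^2[0,1]$;*

*(b) for arbitrary knots and any $0<\lambda_n\le n/2$, almost surely $\|\hat A_n-A_0\|_2\ge c\,(\rho_n\log\rho_n)^{-\alpha}$ for all large $n$.*

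**Example 2.** The Gumbel copula with parameter $\theta>1$ has $k=\theta$, and the Galambos copula with $\theta>0$ has $k=1+\theta$. With a constant penalty factor, the RMISE is at least of order $(n\log n)^{-5/12}$ at the Gumbel copula with $\theta=2$, and $(n\log n)^{-3/8}$ at $\theta=4$. Both cases appear in the simulations of [4].

## 4. Discussion

Our results are asymptotic and do not contradict the finite-sample comparisons in [4]. They show that, with a constant penalty factor, SBEVC is eventually less accurate than the estimator of Remark 2 on the symmetric Gumbel benchmarks. A decreasing penalty factor weakens the bound in Proposition 3. No admissible choice escapes Proposition 2, whether or not it is data-driven. Nor does the reordering of the variables suggested in [4], since $A_0(1-t)$ also has a regular kink.

We have analysed near-global maximizers of the exact criterion. Local maxima and the grid approximation used for computation in [4] are not covered. Neither are Marshall–Olkin copulas themselves, whose PFs have no curvature beside the kink. The constants $\varepsilon_0$ and $\varepsilon_1$ are not explicit, and we do not claim that $\alpha$ is the exact exponent.

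## 5. Conclusions

Under admissible tuning, SBEVC is consistent for bounded angular densities, but a single regular kink makes it inconsistent. With non-random admissible tuning, it has no uniform rate, even over smooth PFs. Within this class, better knots or penalty factors cannot remove the obstruction, so the criterion or the parametrization has to change.

## Appendix A. Proofs

Constants $C,c>0$ may change from line to line and do not depend on $n$. We often drop the index $n$, and write $S=\|p'\|_\infty$ and $L=\log\rho$. Unless stated otherwise, $p$ is normalized so that $f=e^p$.

We use two elementary facts freely. The oscillation of $p'$ on an interval of length $w$ is at most $\sqrt{wJ(p)}$. When convex functions converge, their derivatives converge locally uniformly wherever the limit is $C^1$.

### A.1. Auxiliary results

**A spline operator.** Select a subset of the knots with gaps between $\Delta$ and $3\Delta$. Let $\mathcal Vv=\sum_iv(\xi_i)B_i\in\mathcal Z_n$ be Schoenberg's operator, formed from the cubic B-splines $B_i$ on this subset and their knot averages $\xi_i$ [2]. It reproduces affine functions, and $\mathcal Vv(x)$ is a convex combination of values of $v$ within $C\Delta$ of $x$. Moreover,

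$$\|(\mathcal Vv)''\|_\infty\le C\|v''\|_\infty .\tag{6}$$

Indeed, each B-spline coefficient of $(\mathcal Vv)''$ is twice a difference of consecutive divided differences of $v$, divided by a knot difference. The numerator is $O(\Delta\|v''\|_\infty)$ and the denominator is at least $\Delta$.

**Lemma 1.** *Let $p\in C^2[0,1]$, with $x$ and $t$ related by (3).*

*(a) We have $f\le1+S$, $\;xW\le a\le A^{-2}\le4$, and*
$$b\le4(1+S)\frac{(1-t)f}{As^2}\le4(1+S)f .$$
*In particular, $h\le8(1+S)^2$.*

*(b) If $F(x)\le C_1x$ and $1-F(x)\ge(1-x)/C_1$ on $[0,1]$, then $h\ge c\,t^2(1-t)^2$, with $c$ depending only on $C_1$.*

*(c) If $S>0$ and $J(p)\le S^2/4$, then $p'$ has constant sign and $|p'|\ge S/2$. If $p'>0$, then $b\le4(1+S)^2e^{-S(1-t)/2}$. If $p'<0$ and $t>1/2$, then $h\le12(1+S)^2e^{-S(t-1/2)}/(2t-1)$.*

*Consequently, $\sup_p\ell_n(p)<\infty$ if some $Z_i>1/2$.*

*Proof.* (a) First, $f\le\int f+\int|f'|\le1+S$. The numbers $a_1,a_2$ are the values of a tangent of $A$ at the endpoints, so they lie in $[0,1]$. Convexity gives $(A-1)/t\le A'\le(1-A)/(1-t)$. Hence $a_1\ge x/t$ and $a_2\ge W/(1-t)$, which bounds $a$ from below. By (2) and (3), $2t=xs+F$, so

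$$b=\frac{1-t}{A}\cdot\frac{2f\,(s+F/x)}{s^3}.$$

Now use $s\ge1$, $F/x\le1+S$ and $1-t\le A$.

(b) Integration by parts gives $W=x\int_x^1(1-F(r))r^{-2}dr$. Therefore

$$W\ge\frac{1-x+x\log x}{C_1}\ge\frac{(1-x)^2}{2C_1},\qquad 2t\le2x+C_1x\log\frac1x\le C\sqrt x .$$

Since $x\le t$, the claim follows from $h\ge xW$.

(c) The oscillation of $p'$ is at most $S/2$. If $p'>0$, use $f\le(1+S)e^{-S(1-x)/2}$ and $x\le t$. If $p'<0$, then $f\le(1+S)e^{-Sx/2}$ and $1-F\le f$. Also $a\le4a_2=4(1-F-W')/s\le8f/x$. Finish with $x\ge2t-1$.

Finally, if $J(p)>S^2/4$, then $\ell_n(p)\le\log(8(1+S)^2)-S^2/(4\rho)$. In the remaining cases, (a) and (c) bound $\ell_n$. ∎

**Lemma 2.** *Let $\rho\ge2$ and $\ell_n(p)\ge-C_1$. Then $J(p)\le\rho\,(C+2\log(1+S))$. If, moreover, $A_p$ is at $L^2$ distance at least $c_1$ from both $1$ and $\max\{t,1-t\}$, then*

$$J(p)\le C\rho L,\qquad S\le C\sqrt{\rho L},\qquad p\le CL .$$

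*The constants depend only on $C_1$ and $c_1$.*

*Proof.* The first claim follows from Lemma 1(a). Along any sequence with $\min|p'|\to\infty$, the measure $F$ concentrates at $0$ or at $1$. Then $A_p$ approaches $\max\{t,1-t\}$ or $1$. Under the extra hypothesis, therefore, $\min|p'|\le C$ and $S\le C+\sqrt{J(p)}$. Thus $y=J(p)/\rho$ satisfies $y\le C+L+\log(1+y)$, and $y\le CL$. The other bounds follow, using $f\le1+S$. ∎

**Typical samples.** For Proposition 1, put $I=[0,1]$. For Proposition 2, let $I\subset(0,1)$ be a compact interval around $t_0$, inside the neighbourhood in Definition 2, and let $\pi_0=\mathbb P(Z=t_0)$. In both cases the continuous part $Q$ of the law of $Z$ on $I$ has a bounded density $h_0$. Let $Q_n$ give mass $1/n$ to each observation in $I$, omitting those equal to $t_0$ in the second case.

For a suitable $C_0=C_0(A_0)$, call a sample *typical* if:

- (G1) $|Q_n(E)-Q(E)|\le C_0\log n/\sqrt{nN}$ for each cell $E$ of the partition of $I$ into $N$ equal parts, and each $N\le n$;
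- (G2) in the second case, the fraction of observations equal to $t_0$ is within $n^{-1/3}$ of $\pi_0$;
- (G3) $\sum_i\log(Z_i(1-Z_i))\ge-C_0n$ and $\max_iZ_i\le1-n^{-3}$.

Almost surely, the sample is typical for all large $n$. Conditions (G1) and (G2) follow from Bernstein's inequality and the Borel–Cantelli lemma. Condition (G3) holds for every EVC, by the strong law and Borel–Cantelli, because (1) gives $H(t)\le2t$ and $1-H(t)\le2(1-t)$.

By (G1), $Q_n\to Q$ weakly. By (G3) and Lemma 1(b), $\ell_n(0)\ge-C$, and hence $\ell_n(\hat p_n)\ge-C$.

**Lemma 3.** *Suppose the samples are typical and the tuning is admissible. Let $p_n\in\mathcal Z_n$ satisfy $S\le n^C$ and $J(p_n)\le C\rho\log n$. Then, for any intervals $E_n\subset I$,*

$$\int_{E_n}\log h_{p_n}\,dQ_n\le\int_{E_n}h_0\log\big(h_{p_n}+2/n\big)+o(1).$$

*Proof.* Put $\phi=\log(a+1/n+\max\{b,1/n\})$. Then $h\le e^\phi\le h+2/n$ and $|\phi|\le C\log n$. The total variation of $\phi$ is at most that of $\log(a+1/n)$ plus that of $\log\max\{b,1/n\}$.

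The first is $O(\log n)$, because $a_1,a_2$ are monotone and

$$\big|(\log(a+1/n))'\big|\le4+\sum_{i=1}^2\frac{|a_i'|}{a_i+1/(4n)} .$$

For the second, work in the variable $x$ on $\Omega=\{b>1/n\}$, where

$$\log b=p+\log(4t/x)+\log(1-t)-3\log s-\log A .$$

By Lemma 1(a), the quantities $f$, $1-t$, $s$ and $t/x=(s+F/x)/2$ lie between $n^{-C}$ and $n^C$ on $\Omega$. The last three are monotone, since $t$ is concave in $x$. So the terms other than $p$ contribute $O(\log n)$.

Take $K=C\log n$ such that $|p|\le K$ on $\Omega$ and $p\le K$ everywhere. The spline has at most $3d_n$ monotone pieces, so $\int_\Omega|p'|\le6d_nK$. If $S>2\sqrt{J(p)}$, then $p$ is monotone and $\int_\Omega|p'|\le2K$. Otherwise, put $\omega=\log(1+e^{p+K})\le2K+1$ and integrate by parts:

$$\frac12\int_\Omega(p')^2\le\int_0^1\omega'p'\le(2K+1)\big(2S+\sqrt{J(p)}\big)\le CK\sqrt{J(p)} .$$

This gives $\int_\Omega|p'|\le C\rho^{1/4}\log n$. By (T3), $\phi\mathbf 1_{E_n}$ therefore has total variation at most $Cn^{1-\gamma}\log n$.

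Now partition $I$ into $N=\lceil n^{1-\gamma/2}\rceil$ equal cells. By (G1), each has $(Q_n+Q)$-mass at most $C\log n/N$. Replacing $\phi\mathbf 1_{E_n}$ by one of its values on each cell gives

$$\Big|\int_{E_n}\phi\,d(Q_n-Q)\Big|\le C\log^2n\Big(\frac{n^{1-\gamma}}N+\sqrt{\frac Nn}\Big)\to0 .\qquad∎$$

The next lemma replaces a spline on an interval at negligible cost, however rough the spline is. Cutting where the energy is small is a device familiar from De Giorgi's slicing method.

**Lemma 4.** *Assume (T1) and (T2). Let $Y=(y_1,y_2)\subset(0,1)$, and let $u(x)$ be the distance from $x$ to the complement of $Y$. Let $p_n\in\mathcal Z_n$, not necessarily normalized, satisfy $J(p_n)=O(\rho L)$ and $p_n\le CL$. Suppose the integrals of $e^{p_n}$ over each fixed non-degenerate compact subinterval of $Y$ stay bounded away from $0$ and $\infty$.*

*Fix a smooth $\varphi$ and $0<\delta<(y_2-y_1)/12$. Then, for large $n$, there are $q_n\in\mathcal Z_n$ such that:*

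- *$J(q_n)\le J(p_n)+o(\rho)$;*
- *$q_n=p_n$ on $\{u\le\delta\}$;*
- *$q_n\le\max\{p_n,\|\varphi\|_\infty\}$ everywhere;*
- *$q_n\to\varphi$ uniformly on $\{u\ge6\delta\}$.*

*Proof.* Put $R=\sqrt\rho/L$. Divide $[y_1+3.25\delta,\,y_1+3.75\delta]$ into five equal parts. By the mean value theorem, the first, third and fifth contain points $z_1,z_2,z_3$ with $|p(z_i)|\le C$. For a large constant $K$, the maximum of $p(x)-K(x-z_2)^2$ on $[z_1,z_3]$ is attained at an interior point $z$. There, $|p'(z)|\le2K$ and $-C\le p(z)\le CL$.

It follows that $p$ and $p'$ are $O(R)$ on $[z-L^{-3},z]$. By (T2), this interval contains at least $L^{-3}/(2\Delta)$ knot intervals. One of them, say $[\kappa,\kappa']$, therefore satisfies

$$\int_\kappa^{\kappa'}(p'')^2=O(\rho L^4\Delta)=o(\rho).$$

Let $p^-\in\mathcal Z_n$ equal $p$ on $[0,\kappa]$, with a second derivative that goes linearly to zero on $[\kappa,\kappa']$ and vanishes afterwards. Its roughness on $[\kappa,\kappa']$ is at most $4/3$ times that of $p$. So $p^-$ and its derivative are $O(R)$ on $[\kappa,1]$, and $p^-$ equals an affine function $l^-$ on $[\kappa',1]$.

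Symmetrically, construct $p^+$ equal to $p$ to the right of a knot in $(y_2-4\delta,\,y_2-3\delta)$, and equal to an affine $l^+$ to the left of the preceding knot. Then $J(p^-+p^+)\le J(p)+o(\rho)$.

A fixed partition of unity gives a smooth $v$ with $\|v\|_\infty+\|v''\|_\infty=O(R)$ and

$$v=-l^+\text{ on }[0,y_1+3\delta],\qquad v=-l^-\text{ on }[y_2-3\delta,1],\qquad v=\varphi-l^--l^+\text{ on }\{u\ge4\delta\}.$$

Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $\{2\delta\le u\le5\delta\}$ and to $0$ outside $\{1.5\delta<u<5.5\delta\}$. Set

$$q=p^-+p^++\mathcal V(v-C_1R\chi).$$

By (6), the last term changes the roughness by $O(R\sqrt{\rho L}+R^2)=o(\rho)$. For large $n$ and a large constant $C_1$:

- on $\{u\le2.5\delta\}$, we have $q=p-C_1R\,\mathcal V\chi$;
- on $\{2.5\delta\le u\le4.5\delta\}$, we have $\mathcal V\chi=1$ and the other terms are at most $CR$, so $q\le0$;
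- on $\{u\ge4.5\delta\}$, we have $q=\mathcal V\varphi-C_1R\,\mathcal V\chi$.

Since $\mathcal V\chi\ge0$, and $\mathcal V\chi=0$ where $u\le\delta$ or $u\ge6\delta$, all the claims follow. ∎

### A.2. Proof of Proposition 1

We first show that, almost surely,

$$\liminf_n\ell_n(\hat p_n)\ge\int h_0\log h_0 .\tag{7}$$

Put $B=(1-\epsilon)A_0+\epsilon$. By (5), $h_B\ge(1-\epsilon)^2(1+\epsilon)^{-2}h_0$. The function $W_B$ obtained from (3) is convex and decreases from $1$ to $0$. It therefore has the form (2) for a probability measure $G$ on $(0,1]$, with $dG=x\,dW_B'$ on $(0,1)$ ([10]; [4, Corollary 1]).

Since $|B'|\le1-\epsilon$ and $B'$ is locally absolutely continuous, $G=g\,dx+m\delta_1$ with $m\ge\epsilon/2$ and $G(x)\le2x/\epsilon$. So $G$ satisfies the two linear bounds in Lemma 1(b).

Let $G_j$ be the $j$th Bernstein polynomial of $G$, mixed with weight $1/j$ with the uniform law. The linear bounds are preserved. The densities $g_j$ are positive polynomials and converge to $g$ in $L^1[0,1-\delta]$ for each $\delta>0$ [8]. The corresponding maps $t\mapsto x$ converge in $C^1$ on compact subsets of $(0,1)$, with derivatives bounded below. So the angular densities $h_j$ converge to $h_B$ in measure. Lemma 1(b) and Fatou's lemma give

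$$\liminf_j\int h_0\log h_j\ge\int h_0\log h_0-O(\epsilon).$$

For fixed $j$, the splines $q_n=\mathcal V\log g_j$ have bounded roughness and converge uniformly to $\log g_j$. Thus $h_{q_n}\to h_j$ locally uniformly on $(0,1)$, and $h_{q_n}\ge ct^2(1-t)^2$. Weak convergence of $Q_n$ and the strong law for $\log(Z(1-Z))$ give $\liminf\ell_n(q_n)\ge\int h_0\log h_j$. This proves (7).

Write $\hat h=h_{\hat p_n}$ and $S=\|\hat p_n'\|_\infty$. It suffices to treat two kinds of subsequence.

Suppose $S\le n^{4+1/\gamma}$. Lemmas 2 and 3 and the inequality $\log y\le2(\sqrt y-1)$ give

$$\ell_n(\hat p_n)\le\int h_0\log h_0-\int\big(\sqrt{\hat h}-\sqrt{h_0}\big)^2+o(1).$$

By (7), $\hat h\to h_0$ in $L^1$.

Suppose instead $S>n^{4+1/\gamma}$. Lemma 2 gives $J(\hat p_n)\le S^2/4$ for large $n$, so Lemma 1(c) applies. Since $\mathbb E\operatorname{logit}Z=0$, a positive fraction of the sample exceeds $1/2+c$. If $\hat p_n'<0$, this forces $\ell_n(\hat p_n)\to-\infty$, which is impossible. Hence $\hat p_n'\ge S/2$ and $\hat A_n\to1$.

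By (G3), $b$ tends to zero uniformly over the sample, while $a\le\hat A_n^{-2}\to1$. So $\limsup\ell_n(\hat p_n)\le0$, and (7) forces $h_0=1$. As $\hat h\ge a\to1$ pointwise and $\int\hat h=1$, again $\hat h\to h_0$ in $L^1$.

Finally, the PFs form a compact set in the uniform norm and are determined by (1). Hence $\hat A_n\to A_0$ uniformly. ∎

### A.3. Proof of Proposition 2

It suffices to rule out a sequence of sample sizes $n\to\infty$, typical samples, tunings satisfying (T1)–(T3), and near-maximizers with $\hat A_n\to A_0$. Indeed, if no $\varepsilon_0$ existed, a diagonal choice of realizations and sample sizes would produce such a sequence. Convergence in $L^2$ and uniform convergence agree for PFs.

Suppose such a sequence is given. Hats denote the objects built from $\hat p=\hat p_n$. By Lemma 2,

$$J(\hat p)=O(\rho L),\qquad\|\hat p'\|_\infty=O(\sqrt{\rho L}),\qquad\hat p\le CL.\tag{8}$$

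We construct a spline with a larger value of $\ell_n$.

**Step 1: a nearby PF.** Take a compact interval $T$ in the interior of $I$, with $t_0$ in its own interior. Strict convexity gives $|A_0'|<1$ on $I$. The map $t\mapsto t+A_0(t)-1$ sends $T$ onto some $X=[x_1,x_2]\subset(0,1)$, and $t_0$ to a point $\bar x$.

Near $X$, define $W_0$ and $s_0=1-W_0'$ from $A_0$ through (3). On $X$,

$$dF_0:=x\,dW_0'=f_0\,dx+m_0\delta_{\bar x},\qquad m_0=\bar x\,\big(s_0(\bar x^-)-s_0(\bar x^+)\big)>0 .$$

The density $f_0$ is continuous off $\bar x$ and lies between positive constants. We have $\hat W\to W_0$ near $X$, so $\hat f\,dx\to F_0$ weakly on $X$.

Choose a continuous $\psi$, supported in the interior of $T$ and smooth off $t_0$, such that

$$\psi(t)=\big(1+A_0'(t_0^\pm)\big)(t-t_0)\quad\text{for $t$ near $t_0$ on the corresponding side.}$$

For small $\epsilon>0$, the function $B=A_0+\epsilon\psi$ is a PF with a regular kink at $t_0$, and $B(t_0)=A_0(t_0)$. By (1), its angular law has mass $(1+\epsilon)\pi_0$ at $t_0$ and agrees with that of $A_0$ off $T$. On $T$, its density satisfies $h_B/h_0=1+O(\epsilon)$ uniformly, and $\int_T(h_B-h_0)=-\epsilon\pi_0$. Thus

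$$\Gamma:=2\pi_0\log(1+\epsilon)+\int_Th_0\log\frac{h_B}{h_0}=\epsilon\pi_0+O(\epsilon^2).\tag{9}$$

Fix $\epsilon$ with $\Gamma>0$, and put $\beta=-\log(1+\epsilon)$. By (4), $s_B(\bar x^\pm)=e^\beta s_0(\bar x^\pm)$. So the measure $dG=x\,dW_B'$ on $X$ is

$$G=g\,dx+e^\beta m_0\delta_{\bar x},$$

with $\log g$ bounded and continuous off $\bar x$.

For $y\in X$ and a measure $\nu$ on $X$, define

$$\Lambda_y(\nu)=\int_X\Big(1,\ \frac1r,\ \Big(1-\frac yr\Big)_+\Big)\,d\nu(r)\in\mathbb R^3 .$$

For $d\nu=x\,dW'$, integration by parts expresses $\Lambda_y(\nu)$ through $W(y)$ and the values of $W,W'$ at $x_1,x_2$. Hence $\Lambda_{\bar x}(G)=\Lambda_{\bar x}(F_0)$.

**Step 2: replacing everything on $X$ except the spike.** Let $v_0$ be smooth, supported inside $X$, and equal to $\beta$ near $\bar x$. By (6) and (8), adding $\mathcal Vv_0$ to $\hat p$ changes the roughness by $o(\rho)$.

Apply Lemma 4 to $\hat p+\mathcal Vv_0$, first on $(x_1,\bar x)$ and then on $(\bar x,x_2)$. As targets $\varphi$, use uniformly bounded smooth functions that approximate $\log g$ locally uniformly. Let $\delta=\delta_n\to0$ and refine the targets, both slowly enough. With $D_n=[\bar x-\delta_n,\bar x+\delta_n]$, we obtain $q_n\in\mathcal Z_n$ such that:

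1. $J(q_n)\le J(\hat p)+o(\rho)$;
2. $q_n=\hat p$ off $X$, and $q_n=\hat p+\beta$ on $D_n$;
3. $\hat x(t_0)\in D_n$ and $\int_{D_n}\hat f\to m_0$;
4. $e^{q_n}\to g$ locally uniformly on $(x_1,x_2)\setminus\{\bar x\}$, and $\int_{X\setminus D_n}|e^{q_n}-g|\to0$.

To check the last limit, fix $\delta$ first. On the part of $X\setminus[\bar x-\delta,\bar x+\delta]$ within $6\delta$ of $\{x_1,\bar x,x_2\}$, Lemma 4 gives $e^{q_n}\le C(1+\hat f)$. The integral of this bound has upper limit $O(\delta)$, because $f_0$ is bounded.

In particular, $e^{q_n}dx\to G$ weakly on $X$.

**Step 3: putting the spike on the tied observations.** Passing to a subsequence, one of two cases occurs.

- *Case I:* $\hat f(\hat x(t_0))\to\infty$. Put $y_n=\hat x(t_0)$.
- *Case II:* $\hat f(\hat x(t_0))$ is bounded. Let $y_n$ maximize $\hat f$ on $D_n$.

In both cases, property 3 gives $\hat f(y_n)\to\infty$, and $e_n:=2(\hat t(y_n)-t_0)\to0$.

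The three integrands in $\Lambda_{\bar x}$ are linearly independent on $X$. So there are smooth $v_1,v_2,v_3$, compactly supported in $(x_1,x_2)\setminus\{\bar x\}$, for which the vectors $\Lambda_{\bar x}(v_ig\,dx)$ are independent. For $\tau\in\mathbb R^3$, put

$$\Phi_n(\tau)=\Lambda_{y_n}\big(e^{q_n+\mathcal V(\tau\cdot v)}dx\big)-\Lambda_{y_n}(\hat f\,dx)-(0,0,e_n).$$

These continuous maps converge locally uniformly to $\Phi(\tau)=\Lambda_{\bar x}(e^{\tau\cdot v}G)-\Lambda_{\bar x}(G)$. We have $\Phi(0)=0$, and $D\Phi(0)$ is invertible. Brouwer's theorem, applied to $\tau-D\Phi(0)^{-1}\Phi_n(\tau)$ on small balls, gives zeros $\tau_n\to0$ of $\Phi_n$.

Set $q=q_n+\mathcal V(\tau_n\cdot v)$. Properties 1–4 persist. The three equations $\Phi_n(\tau_n)=0$ give

$$\int_0^1e^q=1,\qquad W_q=\hat W\text{ off }X,\qquad t_q(y_n)=t_0 .$$

Consequently, $h_q=\hat h$ outside the interval $T_n=\hat t(X)=t_q(X)$, whose endpoints tend to those of $T$.

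**Step 4: the observations at $t_0$.** By (4) and (5),

$$b_q(t_0)=\frac{t_0(1-t_0)}{A_q(t_0)}\cdot\frac{4e^\beta\hat f(y_n)}{y_n\,s_q(y_n)^3}\to\infty,$$

since $1\le s_q(y_n)\le1+1/y_n$. In Case II, $\hat h(t_0)$ is bounded, so $h_q(t_0)/\hat h(t_0)\to\infty$.

In Case I, we have $A_q(t_0)=\hat A(t_0)$ and $\hat b(t_0)\to\infty$. By (2) and property 2,

$$s_q(y_n)-s_q(\bar x+\delta_n)=e^\beta\big(\hat s(y_n)-\hat s(\bar x+\delta_n)\big).$$

By property 3, $\hat s(\bar x+\delta_n)\to s_0(\bar x^+)$. By property 4, $s_q(\bar x+\delta_n)\to s_B(\bar x^+)=e^\beta s_0(\bar x^+)$. Hence $s_q(y_n)/\hat s(y_n)\to e^\beta$, wherever $y_n$ lies within the spike. As $a\le4$, the ratio $h_q(t_0)/\hat h(t_0)$ tends to $e^\beta e^{-3\beta}$.

In both cases,

$$\liminf\frac{h_q(t_0)}{\hat h(t_0)}\ge(1+\epsilon)^2.\tag{10}$$

**Step 5: the other observations.** Property 4 and the weak convergence of $e^qdx$ give $h_q\to h_B$ locally uniformly on the interior of $T$, away from $t_0$. Also $h_q\ge x_1\hat W(x_2)\ge c$ on $T_n$. Therefore

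$$\liminf\int_{T_n}\log h_q\,dQ_n\ge\int_Th_0\log h_B.\tag{11}$$

For $\hat h$, apply Lemma 3, which (8) permits. Let $E$ be a small interval centred at $t_0$, and let $w=Q(E)$. Jensen's inequality and $\log y\le y-1$ give

$$\int_{T_n}h_0\log\frac{\hat h+2/n}{h_0}\le w\log\frac2w+\int_{T_n\setminus E}\big(\hat h+2/n-h_0\big).$$

The last integral tends to zero by (1), since $\hat A'\to A_0'$ uniformly near the endpoints involved. Letting $w\to0$,

$$\limsup\int_{T_n}\log\hat h\,dQ_n\le\int_Th_0\log h_0.\tag{12}$$

Combining property 1, (G2) and (9)–(12), we obtain

$$\liminf\big(\ell_n(q)-\ell_n(\hat p)\big)\ge\Gamma>0.\tag{13}$$

This contradicts near-maximality. ∎

### A.4. Proof of Corollary 1

Take $A_0$ from Example 1. Spread the atom of the measure $A_0''$ with a symmetric $C^\infty$ kernel supported in $E_n=[1/2-1/\rho,\,1/2+1/\rho]$. The resulting PF $A_n$ has the stated properties and equals $A_0$ off $E_n$.

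By (1), a quantile coupling gives samples $(Z_i)$ from $A_0$ and $(Z_i')$ from $A_n$ such that, for each $i$, either $Z_i=Z_i'$ or both lie in $E_n$. Let $\ell_n'$ be the criterion computed from $(Z_i')$.

Suppose that, along a sequence of typical samples $(Z_i)$, near-maximizers $\hat p$ of $\ell_n'$ have PFs tending to $A_0$. We still have $\ell_n'(0)\ge-C$, so Lemma 2 gives (8). Steps 1–5 used nothing else about $\hat p$ apart from the convergence of its PF. They therefore produce $q$ satisfying (13).

For $p=\hat p$ and for $p=q$, we have $S=O(\sqrt{\rho L})$, and $x$ and $a$ are bounded below on $E_n$. Differentiating (4) and (5) and using $f\le1+S$ gives $|(\log h_p)'|\le C(1+S)$ on $E_n$. Thus

$$|\ell_n'(p)-\ell_n(p)|=O\big(\sqrt{\rho L}/\rho\big)\to0 .$$

So (13) also holds for $\ell_n'$, a contradiction.

The estimator therefore stays at a fixed positive distance from $A_0$ on all typical samples, for large $n$. Samples are typical with probability tending to one, and $A_n\to A_0$. Consistency at each $C^\infty$ PF follows from Proposition 1. ∎

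### A.5. Proof of Proposition 3

(a) Otherwise, there are $p_j$ with $\|A_{p_j}-A_0\|_2\le j^{-2}(1+J(p_j))^{-\alpha}$. Define $w_j$ and $\sigma_j$ by

$$w_j^{3\alpha}=j^{-1}(1+J(p_j))^{-\alpha},\qquad c_0\sigma_j^k=w_j .$$

Then $w_j\to0$, $\;w_j^3J(p_j)\to0$, and $\|A_{p_j}-A_0\|_2=o(w_j\sigma_j^{1/2})$.

It follows that the convex functions $u\mapsto x_{p_j}(\sigma_ju)/w_j$ converge to $u^k$ in $L^2_{\rm loc}(0,\infty)$, and hence locally uniformly. Their concave inverses $y\mapsto t_{p_j}(w_jy)/\sigma_j$ converge to $y^{1/k}$. So the second derivatives of the inverses converge as measures.

Since $d^2t/dx^2=-f/(2x)$, there are constants $c_j>0$ such that

$$c_j\int_i^{i+1}f_{p_j}(w_jy)\,dy\to M_i:=\int_i^{i+1}y^{1/k-1}\,dy,\qquad i=1,2,3.$$

On $[1,4]$, the function $p_j(w_jy)$ is within $(3w_j)^{3/2}\sqrt{J(p_j)}\to0$ of an affine function. For the exponential of an affine function, the three integrals form a geometric progression. Thus $M_2^2=M_1M_3$.

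However, $y^{1/k-1}$ is strictly log-convex. The Cauchy–Schwarz inequality then gives $M_2^2<M_1M_3$, a contradiction.

(b) By (G3), almost surely $\ell_n(\hat p_n)\ge-C$ for large $n$. The PF $A_0$ is neither $1$ nor $\max\{t,1-t\}$. So either $\|\hat A_n-A_0\|_2$ exceeds a fixed positive constant, or Lemma 2 gives $J(\hat p_n)\le C\rho\log\rho$. In the latter case, apply (a). ∎
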